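# A Short Proof of Probability Matching within a Markovian Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivas (2007) finds that slow learning under the Stochastic Best Response leads to a form of probability matching when payoffs follow a Markov chain. We prove this from one inequality and the law of large numbers. The inequality bounds the excess of the strategy over any level above the matching point by the learning speed times the length of a stable queue, and the queue does not depend on the learning speed. The same inequality determines exactly when the result holds along every typical path. A similar comparison handles the Replicator Dynamics.

JEL Classification Number: C73.

Keywords: Stochastic Best Response, Probability Matching, Markov Chains, Lindley Recursion, Replicator Dynamics.

## 1 Introduction

Correlation between states of nature makes learning rules hard to analyze. Today's strategy was shaped by past states, so it is correlated with today's state. Hence one cannot compute its expected change by averaging over the two separately.

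Rivas (2007) studies this problem for a population that chooses between two actions while nature follows a finite Markov chain. Think of farmers dividing their land between two crops when wet and dry years come in spells. His main result, his Proposition 1, concerns the Stochastic Best Response. When learning is slow, each action ends up being played with a probability that reflects how often, and by how much, it is the better one. His argument passes to an auxiliary symmetric environment, pairs each history with its mirror image, and takes a dozen lemmas.[^1]

Probability matching under linear rules goes back to the literature presented in Bush and Mosteller (1955) and Norman (1972). With Markovian states, it can also be obtained by the methods of stochastic approximation, as in Benveniste, Métivier and Priouret (1990), Srikant and Ying (2019), Wang, Li and Giannakis (2019) and Mitra (2024). These methods approximate the process by an averaged one and then control the error.

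Our proof makes no approximation. Fix a level above the matching point. While the strategy is above that level, its increment is at most what it would be at the level itself. The latter increment depends only on the state of nature, and it has negative mean. So the correlation between strategy and state never has to be estimated. What remains is the queueing recursion of Lindley (1952), which we bound by looking backward in time as in Loynes (1962). Those two ideas are classical. Our contribution is to observe that they suffice here.

We prove the theorem for any number of states, any irreducible transition matrix, any rule in Rivas's class and any initial condition. His printed statement contains a misprint in the limit and leaves the mode of convergence implicit, and Section 4.1 settles both points. For completeness, we also treat his second result, on the Replicator Dynamics.

Sections 2 and 3 describe the environment and the rules. Section 4 states the results, Section 5 compares the argument with earlier ones, and Section 6 concludes. Complete proofs are in the Appendix.

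[^1]: Later treatments are Rivas (2008) and Rivas (2013). We have not examined their proofs. Our numbering, comparisons and corrections refer to the 2007 text.

## 2 The Model

At each date $t=0,1,\dots$ a fraction $z_t\in[0,1]$ of a population plays action 2, and the rest play action 1. The initial value $z_0$ is given. Nature selects a state $s_t\in\{1,\dots,m\}$, and action $i$ pays $\pi_{ij}\in[0,1]$ in state $j$. Each action is strictly better than the other in some state.

The states form an irreducible Markov chain with transition probabilities $\theta_{ij}$ and stationary distribution $(\mu_1,\dots,\mu_m)$, where every $\mu_j>0$. The chain may be periodic. The main proof uses two textbook facts (Norris (1997), Theorems 1.10.2 and 1.9.1).

* **Law of large numbers.** For any real function $g$ of the state and any initial state, $\frac1n\sum_{t<n}g(s_t)\to\sum_j\mu_jg(j)$ almost surely.
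* **Time reversal.** If $s_0$ has distribution $\mu$, the chain extends to a stationary sequence $(s_t)_{t\in\mathbb Z}$. Read backward, this sequence is again an irreducible Markov chain with stationary distribution $\mu$. Its transition probabilities are $\mu_j\theta_{ji}/\mu_i$.

We call $(s_t)_{t\in\mathbb Z}$ the *stationary environment*. Starting in state $j$ amounts to conditioning it on $s_0=j$, which multiplies the probability of any event by at most $1/\mu_j$. We write $x^+=\max\{x,0\}$.

## 3 The Learning Rules

### 3.1 Stochastic Best Response

Let $f_j$ be the response to the payoffs in state $j$, which Rivas writes $f(\Pi_j)$. It is nonpositive where action 1 is weakly better and nonnegative elsewhere. We only need that the $f_j$ are not all zero. If $s_t=j$, the rule is

$$
z_{t+1}=\begin{cases}z_t+\eta f_j\,z_t&\text{if } f_j\le 0,\\ z_t+\eta f_j\,(1-z_t)&\text{if } f_j\ge0.\end{cases}
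$$

Here $\eta>0$ is the learning speed, which must be small enough for the rule to map $[0,1]$ into itself. After rescaling $f$ and $\eta$, we may assume that $|f_j|\le1$ and $\eta\le1$. The two cases combine into

$$
z_{t+1}=z_t+\eta\,d_{s_t}(z_t),\qquad d_j(z)=f_j^+-|f_j|\,z. \tag{1}
$$

The rule is symmetric in the two actions: $1-z_t$ satisfies (1) with $-f$ in place of $f$.

### 3.2 Replicator Dynamics

Write $D_j=\pi_{2j}-\pi_{1j}$. The Replicator Dynamics is

$$
z_{t+1}=z_t+z_t(1-z_t)D_{s_t}. \tag{2}
$$

If $z_0\in(0,1)$, then $z_t\in(0,1)$ for all $t$.

## 4 Results

### 4.1 Stochastic Best Response

Define the *matching point*

$$
\tilde z=\frac{\sum_j\mu_jf_j^+}{\sum_j\mu_j|f_j|}. \tag{3}
$$

The average movement $\sum_j\mu_jd_j(c)$ is zero at $c=\tilde z$ and negative for $c>\tilde z$. Exchanging the actions turns $\tilde z$ into $1-\tilde z$. The main theorem is the following.

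**Proposition 1.** *For every $\varepsilon>0$ there is an $\bar\eta>0$ such that, for all $\eta\in(0,\bar\eta)$ and all initial conditions $(z_0,s_0)$,*

$$
\limsup_{t\to\infty}P\big(|z_t-\tilde z|>\varepsilon\big)<\varepsilon .
$$

*In particular, $\limsup_{t\to\infty}E|z_t-\tilde z|<2\varepsilon$.*

Formula (3) corrects the expression printed in Rivas (2007), which omits the absolute values and has the states favoring action 1 in the numerator. It is (3) that he describes in words and uses numerically. His simulation has $\mu_1=\mu_2=1/2$, $f_1=-\tanh 0.2$ and $f_2=\tanh 0.15$. There (3) gives his reported value $0.43$, whereas the printed expression gives $4.07$.

The proof rests on one inequality. For any real number $c$, since $0\le1-\eta|f_j|\le1$, equation (1) gives

$$
z_{t+1}-c\;=\;(1-\eta|f_{s_t}|)(z_t-c)+\eta\,d_{s_t}(c)\;\le\;(z_t-c)^++\eta\,d_{s_t}(c). \tag{4}
$$

Thus the excess of $z_t$ over $c$, measured in units of $\eta$, grows no faster than a queue with net input $d_{s_t}(c)$. For $c>\tilde z$ this input has negative mean, so the queue is stable.

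**Lemma 1.** *In the stationary environment, fix $c>\tilde z$ and let*

$$
Q_t=\sup_{k\ge0}\ \sum_{i=t-k}^{t-1}d_{s_i}(c),
$$

*where the empty sum is zero. The variables $Q_t$ are almost surely finite, are identically distributed, and do not depend on $\eta$ or $z_0$. Almost surely,*

$$
z_t\le c+\eta\,Q_t\qquad\text{for all sufficiently large } t .
$$

Proposition 1 follows by taking $c$ close to $\tilde z$, taking $\eta$ small, and exchanging the actions.

Proposition 1 asserts convergence in probability, which is how Rivas describes the result in his Section 5.3. His displayed statement, $\lim_t|z_t-\tilde z|<\varepsilon$, could also be read as a claim about almost every path. That reading is false in general. Inequality (4) shows exactly when such a pathwise bound holds.

A *cycle* is a list of states $j_1,\dots,j_\ell$, with $\ell\ge1$, such that $\theta_{j_1j_2},\dots,\theta_{j_\ell j_1}$ are all positive. Call it *balanced* if $\sum_{i=1}^{\ell}d_{j_i}(\tilde z)=0$.

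**Proposition 2.** *The following hold for all initial conditions.*

1. *If every cycle is balanced, then $\limsup_t|z_t-\tilde z|\le m\eta$ almost surely.*
2. *Otherwise there is an $\varepsilon>0$ such that, for every $\eta\in(0,1]$, $\limsup_t|z_t-\tilde z|\ge\varepsilon$ almost surely.*

Rivas's simulation falls under part 2, because $\theta_{11}>0$ and $d_1(\tilde z)<0$. Under part 2, the probability in Proposition 1 cannot be exactly zero for all large $t$ when $\varepsilon$ is small, since that would imply a pathwise bound.

### 4.2 Replicator Dynamics

Under (2), the increment of the log-odds of action 2 is monotone in $z_t$. So we can again compare it with its value at a fixed level. With the convention $\log0=-\infty$, let

$$
A=\sum_j\mu_j\log(1+D_j),\qquad \hat A=\sum_j\mu_j\log(1-D_j).
$$

**Proposition 3.** *Let $z_t$ follow (2), with $z_0\in(0,1)$ and any initial state.*

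1. *$A$ and $\hat A$ are never both positive.*
2. *If $A>0$, then $z_t\to1$ almost surely.*
3. *If $\hat A>0$, then $z_t\to0$ almost surely.*
4. *Suppose $A<0$ and $\hat A<0$. Then each of $0$ and $1$ is the limit of $z_t$ with positive probability when $z_0$ is close enough to it. Suppose also that each action is strictly better in some state $j$ with $\theta_{jj}>0$. Then, from any $z_0$, the process converges almost surely to $0$ or $1$, and both limits have positive probability.*

These are the four cases of Rivas's Proposition 2, the first of which is empty. He states the fourth for $A,\hat A\le0$ and for any chain. Two examples show that it needs qualification.

* Let the states be independent, with $D_j$ equal to $-1/3$ or $1/2$ with equal probabilities. Then $A=0>\hat A$. By (5) in the Appendix, the log-odds stay above a symmetric random walk, so $z_t\to0$ has probability zero.
* Let $D=(-1/2,1/2,0)$, and let the possible transitions be $1\to2\to3\to1$ and $3\to3$. Then $A,\hat A<0$. Given $(z_0,s_0)$, the values taken by $z_t$ are deterministic apart from pauses, so two different limits cannot both occur.

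## 5 Discussion

### 5.1 Relating the Proof to Rivas (2007)

Rivas's argument starts from the observation that, to the right of $\tilde z$, movements to the left outweigh movements to the right. Ours starts there too. He exploits the observation by pairing opposite histories, which requires a symmetric chain with two states and a reduction to that case. His conclusions list symmetry as a remaining restriction. By evaluating all movements at the single level $c$, we can simply add them up. The reduction, the pairing and the separate treatment of mean and variance are then unnecessary.

### 5.2 Relating the Proof to Stochastic Approximation

Equation (1) is a linear stochastic approximation with constant step. For aperiodic chains, Proposition 1 can be deduced from the mean-square bounds of Srikant and Ying (2019), so the conclusion itself is not new. Mitra (2024) gives a simplified proof of bounds of that kind. Both papers condition on the process one mixing time earlier. Wang, Li and Giannakis (2019) instead average over blocks of periods, and Benveniste, Métivier and Priouret (1990) use a solution of the Poisson equation to split the noise into a martingale and a remainder.

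These arguments become shorter when specialized to (1), because $z_t$ is bounded. Even then, each must introduce a lag, a block length or a corrector, bound the resulting errors, and solve a perturbed contraction inequality. The present proof has none of these steps. In return, those methods give rates and work in several dimensions, whereas (4) uses the order of the real line.

Our proof uses the Markov property only through the facts listed in Section 2. It therefore applies unchanged to any stationary ergodic sequence of states, with Birkhoff's theorem as the law of large numbers. Györfi and Walk (1996) study averages of constant-step linear recursions in that generality. Arguments based on crossing a fixed level are also classical for one-dimensional procedures with decreasing steps; see Blum (1954).

## 6 Conclusions

Probability matching under the Stochastic Best Response follows from a comparison with a stable queue. Correlation between states affects how long the queue tends to be, and hence how slowly the population must learn. The stability of the queue depends only on the stationary distribution, which explains why the matching point does too.

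## References

1. Benveniste, A., Métivier, M. & Priouret, P. (1990): *Adaptive Algorithms and Stochastic Approximations*. Springer.
2. Blum, J. R. (1954): "Approximation Methods which Converge with Probability One". *Annals of Mathematical Statistics* 25, 382-386.
3. Bush, R. R. & Mosteller, F. (1955): *Stochastic Models for Learning*. Wiley.
4. Ellison, G. & Fudenberg, D. (1995): "Word-of-Mouth Communication and Social Learning". *Quarterly Journal of Economics* 110 (1), 93-125.
5. Györfi, L. & Walk, H. (1996): "On the Averaged Stochastic Approximation for Linear Regression". *SIAM Journal on Control and Optimization* 34 (1), 31-61.
6. Lindley, D. V. (1952): "The Theory of Queues with a Single Server". *Proceedings of the Cambridge Philosophical Society* 48, 277-289.
7. Loynes, R. M. (1962): "The Stability of a Queue with Non-independent Inter-arrival and Service Times". *Proceedings of the Cambridge Philosophical Society* 58, 497-520.
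8. Mitra, A. (2024): "A Simple Finite-Time Analysis of TD Learning with Linear Function Approximation". arXiv:2403.02476.
9. Norman, M. F. (1972): *Markov Processes and Learning Models*. Academic Press.
10. Norris, J. R. (1997): *Markov Chains*. Cambridge University Press.
11. Rivas, J. (2007): "Learning within a Markovian Environment". Manuscript, European University Institute, May 30.
12. Rivas, J. (2008): "Learning within a Markovian Environment". EUI Working Paper ECO 2008/13.
13. Rivas, J. (2013): "Probability Matching and Reinforcement Learning". *Journal of Mathematical Economics* 49 (1), 17-21.
14. Srikant, R. & Ying, L. (2019): "Finite-Time Error Bounds for Linear Stochastic Approximation and TD Learning". arXiv:1902.00923.
15. Wang, G., Li, B. & Giannakis, G. B. (2019): "A Multistep Lyapunov Approach for Finite-Time Analysis of Biased Stochastic Approximation". arXiv:1909.04299.

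## Appendix

Inequality (4) and the first two proofs below make up the whole proof of the main theorem.

### Proof of Lemma 1

Put $X_t=d_{s_t}(c)$, which has negative mean because $c>\tilde z$. By the law of large numbers for the reversed chain, the sums defining $Q_t$ tend to $-\infty$ as $k\to\infty$. Hence $Q_t$ is almost surely finite. By stationarity its distribution does not depend on $t$, and its definition involves neither $\eta$ nor $z_0$.

If $z_t>c$ for all $t$, then (4) gives $0\le z_t\le z_0+\eta(X_0+\dots+X_{t-1})$ for all $t$. This event has probability zero, because the sum tends to $-\infty$ almost surely. So at some date $z_t-c\le0\le\eta Q_t$. Once $z_t-c\le\eta Q_t$ holds, it holds forever, since (4) and the definition of $Q_{t+1}$ give

$$
z_{t+1}-c\le\eta\,(Q_t+X_t)\le\eta\,Q_{t+1}.\qquad\square
$$

### Proof of Proposition 1

In the stationary environment, Lemma 1 with $c=\tilde z+\varepsilon/2$ gives $P(z_t>c+\eta Q_t)\to0$. Therefore

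$$
\limsup_{t\to\infty}P(z_t>\tilde z+\varepsilon)\le P\Big(Q_0>\frac{\varepsilon}{2\eta}\Big).
$$

The right side does not depend on $z_0$ and tends to zero as $\eta\to0$. Exchanging the actions gives the same conclusion for $P(z_t<\tilde z-\varepsilon)$. Fixing the initial state multiplies these probabilities by at most $1/\min_j\mu_j$. This proves the first claim, and the second follows because $|z_t-\tilde z|\le1$. $\square$

### Proof of Proposition 2

Almost sure statements survive conditioning on $s_0$, so we work in the stationary environment. Exchanging the actions changes the sign of every $d_j(\tilde z)$.

*Part 1.* Any possible finite string of consecutive states can be reduced, by deleting cycles, to a string with no repeated state. The deletions do not change the sum of the $d_j(\tilde z)$ along the string. Since $|d_j(\tilde z)|\le1$, this sum is at most $m$. For $c>\tilde z$ we have $d_j(c)\le d_j(\tilde z)$, so $Q_t\le m$. Lemma 1 then gives $\limsup_tz_t\le c+m\eta$ almost surely. Let $c$ decrease to $\tilde z$ along a sequence, and exchange the actions for the lower bound.

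*Part 2.* Exchanging the actions if necessary, take a cycle with $\sum_id_{j_i}(\tilde z)<0$. By continuity, there is a $c<\tilde z$ with $\sum_id_{j_i}(c)<0$. Given $\eta$, choose $n$ such that $n\eta\sum_id_{j_i}(c)<-1$.

Since the chain is finite and irreducible, it almost surely makes $n$ consecutive laps of the cycle infinitely often. The strategy cannot stay above $c$ throughout such a run, because by (4) it would then fall by more than 1. Hence $\liminf_tz_t\le c$ almost surely. Take $\varepsilon=\tilde z-c$, which does not depend on $\eta$. $\square$

### Proof of Proposition 3

Part 1 holds because $A+\hat A=\sum_j\mu_j\log(1-D_j^2)<0$.

For the other parts we pass to logarithms, as Ellison and Fudenberg (1995) and Rivas (2007) do near the corners. Let $x_t=\log\frac{z_t}{1-z_t}$. By (2),

$$
x_{t+1}=x_t+\phi_{s_t}(z_t),\qquad\phi_j(z)=\log\Big(1+\frac{D_j}{1-zD_j}\Big).
$$

Each $\phi_j$ is finite and nondecreasing on $(0,1)$, with limit $\log(1+D_j)$ at $0$ and limit $-\log(1-D_j)$ at $1$. In particular,

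$$
x_t\ge x_0+\sum_{i<t}\log(1+D_{s_i}). \tag{5}
$$

The law of large numbers now gives part 2, and part 3 is symmetric.

For part 4, use $\hat A<0$ to choose $c\in(0,1)$ with $\sum_j\mu_j\phi_j(c)>0$. Then $S_t=\sum_{i<t}\phi_{s_i}(c)\to\infty$ almost surely. Hence there is a $K\ge0$ such that $\inf_tS_t\ge-K$ has probability at least $1/2$ from every initial state. Suppose $x_0\ge L=K+\log\frac c{1-c}$. On that event, induction gives $x_t\ge x_0+S_t$ and $z_t\ge c$ for all $t$. So $z_t\to1$ with probability at least $1/2$. The corner $0$ is symmetric.

Now let $j$ satisfy $D_j>0$ and $\theta_{jj}>0$, and suppose $z_0\ge a>0$. The chain can reach $j$ in fewer than $m$ steps. Since $z_{t+1}\ge z_t^2$, the strategy is then at least $a^{2^m}$. Each period spent in $j$ adds at least $\log(1+D_j)>0$ to $x_t$, so a stay of fixed length, depending on $a$, brings $x_t$ above $L$. By the Markov property, $P(z_t\to1)$ is therefore bounded away from zero, uniformly over $z_0\ge a$ and $s_0$. The same holds for $P(z_t\to0)$ over $z_0\le1-a$. Thus both limits have positive probability from every $z_0\in(0,1)$.

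Finally, let $C$ be the event that $z_t$ converges to $0$ or $1$. Taking $a=1/2$ above, there is a $p>0$ with $P(C\mid s_0,\dots,s_t)\ge p$ for all $t$. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $C$. Hence $P(C)=1$. $\square$
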